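# An Instance-Optimal Algorithm for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent regret bounds for the adversarial multi-armed bandit problem have been discovered one at a time. We show that a large class of them has a best member, and that one efficient, parameter-free algorithm attains it. Up to polylogarithmic factors and an additive term linear in the number of arms, we prove:

1) a regret bound in which each squared change in an arm's loss is divided by that arm's cumulative gap, which implies the small-loss, variance, sparsity, path-length, gap-dependent and corruption-robust bounds at once;

2) instance optimality: on every loss sequence, the algorithm matches the minimax regret of a learner that is told all the losses of every arm in advance, but not their order;

3) an explicit formula for this minimax regret, which characterizes all achievable bounds that ignore the order of each arm's losses;

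4) a transfer theorem: the algorithm inherits, on adversarial sequences, every regular instance-dependent bound achievable for stochastic bandits.

## 1 Introduction

In the adversarial multi-armed bandit problem (Auer et al., 2002), a learner repeatedly plays one of $K$ arms and sees only the loss of that arm. The worst-case regret over $T$ rounds is $\tilde\Theta(\sqrt{KT})$, where a tilde hides factors polylogarithmic in $T$.

Many algorithms do better on easy data. Their regret scales with the loss of the best arm (Allenberg et al., 2006), with variance or sparsity (Hazan and Kale, 2011; Bubeck et al., 2018), or with the gaps between arms (Bubeck and Slivkins, 2012). Wei and Luo (2018) obtained several such bounds, including path-length bounds, from different configurations of one template. Other natural bounds are impossible (Gerchinovitz and Lattimore, 2016). These results leave two general questions open. Which data-dependent bounds are achievable? And can one algorithm achieve all of them?

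We answer both questions for all bounds that are insensitive to the order of each arm's losses. Our algorithm, Duel-Hedge, has the following guarantees (see also Table 1).

- **A gap-discounted path-length bound.** Let $G_{t,i}$ be the largest distance, up to time $t$, between the cumulative losses of arm $i$ and its best rival. The regret is $\tilde O(K+\Gamma)$, where
$$\Gamma(\ell)=\min_{r\ge1}\Big\{r+\sum_{t=2}^T\sum_{i=1}^K\frac{(\ell_{t,i}-\ell_{t-1,i})^2}{r+G_{t,i}}\Big\}.\tag{1}$$
This can be polynomially smaller than the minimum of the bounds it implies. (Section 3)

- **Instance optimality.** Tell a competitor the multiset of losses of each arm, and let $\mathrm{OPT}(\ell)$ be its minimax regret over orderings and times. Without this information, Duel-Hedge has regret $\tilde O(K+\mathrm{OPT}(\ell))$ on every $\ell$. We also determine $\mathrm{OPT}(\ell)$: it is the size of the largest statistical tie that can be assembled from the losses. (Section 4.1)

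- **Stochastic bounds transfer.** Every regular instance-dependent bound for stochastic bandits holds for Duel-Hedge on arbitrary sequences, when maximized over mixtures of the running empirical distributions. (Section 4.2)

The upper bound rests on two ingredients.

- First, arms are compared in two-round *duels*. A duel gives an unbiased estimate of a loss difference and also bets that the difference persists. The bet pays for all of the estimator's variance except the part caused by one-step changes.
- Second, each arm has a growing *scale*, which sets its learning rate, its exploration rate and its opponents. The scales dominate the true gaps, so the noise of a distant arm is cheap.

For the lower bound, we show that any sequence with large $\Gamma$ contains a large tie, and that a tie is hard even for a learner who knows its contents.

**Related work.** Bubeck et al. (2019) improved the first-order path-length bounds of Wei and Luo (2018) by biasing play toward the most recent arm. Zhang (2026a) proved that their algorithm attains $\tilde O\big(K+(K\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2)^{1/2}\big)$. The bet in our duel is a variant of their idea.

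Several algorithms attain a fixed list of adaptive bounds simultaneously (Zimmert and Seldin, 2021; Ito, 2021; Ito et al., 2022; Zhang, 2026b). Pogodin and Lattimore (2019) give a gap-dependent bound for linearly separated adversarial sequences. These works have much better logarithmic factors than ours, but do not compete with all achievable bounds in a class. Foster et al. (2015) study achievability under full information. Our benchmark is modeled on the order-oblivious instance optimality of Afshani et al. (2017).

The algorithm borrows several devices:

- multi-scale exponential weights (Bubeck et al., 2017; Chen et al., 2021);
- second-order corrections (Steinhardt and Liang, 2014; Wei and Luo, 2018);
- a bonus playing the role of an increasing learning rate (Foster et al., 2020; Lee et al., 2020);
- decaying exploration of trailing arms (Bubeck and Slivkins, 2012).

## 2 Problem Setup and Algorithm Overview

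Let $2\le K\le T$. An oblivious adversary fixes $\ell\in[0,1]^{T\times K}$. In round $t$ the learner plays $i_t$ and observes $\ell_{t,i_t}$. With $L_{t,i}=\sum_{t'\le t}\ell_{t',i}$, define
$$\mathrm{Reg}_n=\sum_{t\le n}\ell_{t,i_t}-\min_iL_{n,i},\qquad \mathrm{Reg}(\ell)=\max_{n\le T}\mathbb E[\mathrm{Reg}_n].$$

**Notation.** Let $\iota=\ln(4T)$. Constants in $O(\cdot)$ are universal. The empirical distribution of $\ell_{1,i},\dots,\ell_{t,i}$ is $\hat\nu_{t,i}$, and its mean is $\mu_{t,i}$. We write
$$Q_{t,i}=t\,\mathrm{Var}(\hat\nu_{t,i}),\qquad P_{t,i}=\sum_{t'=2}^t(\ell_{t',i}-\ell_{t'-1,i})^2,\qquad G_{t,i}=\max_{t'\le t}\Big|L_{t',i}-\min_{j\ne i}L_{t',j}\Big|.$$
Note that $P_{t,i}\le4Q_{t,i}$.

Block $s$ consists of rounds $2s-1$ and $2s$. Put
$$c_{s,i}=\ell_{2s-1,i}+\ell_{2s,i},\qquad d_{s,i}=\ell_{2s,i}-\ell_{2s-1,i},\qquad g_{s,i}=L_{2s,i}-\min_jL_{2s,j}.$$
We write $\mathbb E_s$ for expectation given the history before block $s$. If $T$ is odd, the last round is played arbitrarily.

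### 2.1 Algorithm Overview

The basic operation occupies one block.

> **Duel**$(i,j,\kappa)$, for $\kappa\in[0,\frac12]$
>
> If $i=j$, play $i$ twice and return $Z=W=0$. Otherwise:
>
> 1. Play $i$ or $j$ with equal probability, and observe $y$.
> 2. With probability $\pi=\frac12+\kappa(y-\frac12)$ switch to the other arm, and otherwise repeat the same arm. Observe $y'$.
> 3. Return $W=(y-y')^2$. Return $Z=2(y-y')/\pi$ if the order of play was $(i,j)$, $Z=-2(y-y')/\pi$ if it was $(j,i)$, and $Z=0$ if there was no switch.

Each arm has a score $S_i$ and a scale $D_i$, which is a power of two. Let $D_0=\min_iD_i$, let $U_D=\{j:D_j\le D\}$, and let $u_D$ be uniform on $U_D$. Scores and scales determine the weights
$$w_i=\exp\Big(\beta-\frac{S_i-\lambda}{D_i}\Big),\qquad\text{with $\lambda$ chosen so that }\sum_iw_i=1.\tag{2}$$

There are $K+1$ *probes*. Probe $i\ge1$ compares arm $i$ with the average of $U_{D_i}$, and probe $0$ compares these averages with the average of $U_{D_0}$. This indirect comparison prevents the noise of one arm from being charged $K$ times.

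Probe $e$ has a budget $\gamma_e$. We let $R=\sum_{e=0}^K\gamma_e$, and let $F$ be the smallest power of two that is at least $R/\epsilon$.

> **Algorithm 1: Duel-Hedge**
>
> **Define:** $\beta=520\iota$, $\epsilon=1/(40\iota)$, $\gamma_\circ=400\beta\iota^2$.
>
> **Initialize:** $\gamma_e=\gamma_\circ$, $S_i=0$, $D_i=F$.
>
> **For** each block:
>
> 1. Set $z=0$ and do exactly one of the following.
>    - *Probe $i$*, with probability $\gamma_i/D_i$ for each arm $i$: draw $j\sim u_{D_i}$, run Duel$(i,j,\frac{\gamma_\circ}{2\gamma_i})$, and set $z_i=Z/\gamma_i$.
>    - *Probe $0$ at level $D$*, with probability $\gamma_0/D$ for each power of two $D>D_0$: draw $i\sim u_D$ and $j\sim u_{D_0}$, run Duel$(i,j,\frac{\gamma_\circ}{2\gamma_0})$, and set $z_k=Z/\gamma_0$ for all arms $k$ with $D_k=D$.
>    - With probability $1-\epsilon$, draw an arm from $w$ and play it twice.
>    - With the remaining probability, draw an arm from $u_{D_0}$ and play it twice.
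> 2. Add $D_i(z_i+z_i^2)$ to each $S_i$. If probe $e$ was run, set $\gamma_e\leftarrow\sqrt{\gamma_e^2+W}$.
> 3. Set $D_i\leftarrow\max\{D_i,F\}$ for every arm.
> 4. While some arm has $w_i<e^{-2\beta}$ and $D_i<T$, double $D_i$.

The quantities $w,\lambda,R,F,D_0$ always refer to the current state. A subscript $s$ denotes the state at the start of block $s$. The probes have total probability at most $R/D_0\le\epsilon$, so Step 1 is well defined.

**Table 1.** Guarantees that Duel-Hedge attains simultaneously.

| Sec. | Quantity | Regret in $\tilde O$, apart from an additive $K$ |
|---|---|---|
| 3 | gap-discounted path-length | $\Gamma(\ell)$ |
| 3.1 | path-length, variance, sparsity | $\sqrt{\sum_iP_{T,i}}$ |
| 3.2 | small loss about any level | $\min_a\sqrt{KM(a)}$ |
| 3.3 | gaps and corruption | $H+\sqrt{CH}$ |
| 4.1 | any achievable order-insensitive bound | $B(\ell)$ |
| 4.2 | any achievable regular stochastic bound | $\sup_{\mathcal H(\ell)}B(\nu,n)$ |

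**Computational efficiency.** Computing (2) is a one-dimensional monotone root-finding problem, and Step 4 doubles a scale $O(K\iota)$ times in total. The only inputs are $K$ and $T$.

## 3 A Gap-Discounted Path-length Bound

We begin with the properties of one duel. Write $\sigma^2_{ij}=(d_{s,i}^2+d_{s,j}^2)\mathbf 1\{i\ne j\}$.

**Lemma 1.** *If Duel$(i,j,\kappa)$ is run in block $s$, then $\mathbb EZ=c_{s,i}-c_{s,j}$, $Z^2\le64W\le64$, and $\mathbb EW\ge\sigma_{ij}^2/8$. The expected loss of the block is at most*
$$\tfrac12(c_{s,i}+c_{s,j})+\tfrac\kappa2\big(\sigma_{ij}^2-\mathbb EW\big).$$

The term $-\mathbb EW$ is the important one. The quantity that makes a budget grow also earns a profit.

Let $\hat c_{s,i}=D_{s,i}z_{s,i}$. The contributions of probes $i$ and $0$ add up to
$$\mathbb E_s[\hat c_{s,i}]=\big(c_{s,i}-\langle u_{D_i},c_s\rangle\big)+\langle u_{D_i}-u_{D_0},c_s\rangle=c_{s,i}-\langle u_{D_0},c_s\rangle.\tag{3}$$
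So $\hat c_s$ is unbiased up to a shift common to all arms.

**Lemma 2.** *For every arm $i$ and every $m\le T/2$, surely $\sum_{s\le m}z_{s,i}^2\le256\iota$ and*
$$\sum_{s\le m}\big(\langle w_s,\hat c_s\rangle-\hat c_{s,i}\big)\le160\beta\iota^2R_{m+1}+1-\tfrac\beta2D_{m+1,i}.$$

Next, the scales dominate the true gaps. Let $\bar D_i=\max\{D_i,\min_{j\ne i}D_j\}$, where $j$ ranges over arms. This is the smallest level at which $U_D$ contains both $i$ and another arm.

**Lemma 3.** *With probability at least $1-1/T$, for all $s$ and $i$,*
$$\max\{g_{s-1,i},g_{s,i}\}\le5\beta D_{s,i}\qquad\text{and}\qquad G_{2s,i}\le5\beta\bar D_{s,i}.$$

If a duel is counted as half of each participant, the play not drawn from $w$ is described by the following measure of mass $\epsilon$:
$$q=\epsilon u_{D_0}+\sum_{i=1}^K\frac{\gamma_i}{D_i}\Big(\frac{\mathbf e_i+u_{D_i}}2-u_{D_0}\Big)+\sum_{D>D_0}\frac{\gamma_0}{2D}u_D-\frac{\gamma_0}{2D_0}u_{D_0}.\tag{4}$$

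**Lemma 4.** *On the event of Lemma 3, for every $m\le T/2$,*
$$\sum_{s\le m}\langle q_s,c_s\rangle-\epsilon\min_iL_{2m,i}\le40\beta\iota^2R_{m+1}+\tfrac\beta4D_{m+1,0}.$$

The negative term in Lemma 2 cancels the last term here, and the profit from the duels cancels both terms in $R$. This gives our first main result.

**Theorem 5.** *For every loss sequence, Duel-Hedge guarantees*
$$\mathrm{Reg}(\ell)=O\big(\iota^4\,\Gamma(\ell)+\iota^6K\big).$$

For applications we use that, for every $r\ge1$,
$$\Gamma(\ell)\le r+K+\iota\sum_i\max_t\frac{P_{t,i}}{r+G_{t,i}}.\tag{5}$$
Indeed, the rounds with $P_{t,i}\le1$ contribute at most $1$ per arm to (1). Over the other rounds, $\sum_t(P_{t,i}-P_{t-1,i})/P_{t,i}\le1+\ln T\le\iota$.

### 3.1 Path-length and Variance Bounds

Dropping the gaps in (1) gives $\Gamma\le1+2\sqrt{\sum_iP_{T,i}}$. The sum under the root is at most each of
$$K\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2,\qquad\sum_t\|\ell_t-\ell_{t-1}\|_1,\qquad4\sum_iQ_{T,i},\qquad4\sum_t\|\ell_t\|_2^2.$$
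These give the second-order path-length, first-order path-length, variance and sparsity bounds.

### 3.2 Small-loss Bounds

For $a\in[0,1]$, let
$$M(a)=\min_i\sum_t(\ell_{t,i}-a)_++\max_i\sum_t(a-\ell_{t,i})_+.$$
Then
$$P_{t,i}\le2\sum_{t'\le t}|\ell_{t',i}-a|=2(L_{t,i}-ta)+4\sum_{t'\le t}(a-\ell_{t',i})_+\le2G_{t,i}+4M(a).$$
By (5), the regret is $\tilde O(K+\min_a\sqrt{KM(a)})$. The case $a=0$ is the usual small-loss bound.

### 3.3 Gap-dependent Bounds

Suppose that some arm $k$ and numbers $\Delta_i>0$ and $\sigma_i,C\ge0$ satisfy, for all $t$,
$$L_{t,i}-L_{t,k}\ge\Delta_it-C\quad(i\ne k),\qquad P_{t,i}\le\sigma_i^2t+C\quad(\text{all }i).$$
Put $\Delta_k=\min_{i\ne k}\Delta_i$ and $H=K+\sum_i\sigma_i^2/\Delta_i$. Every arm has $G_{t,i}\ge\Delta_it-C$, and hence $P_{t,i}\le(1+\sigma_i^2/\Delta_i)(G_{t,i}+C)$. By (5), the regret is $\tilde O(H+\sqrt{CH})$.

By Bernstein's inequality, i.i.d. losses meet these conditions with probability $1-1/T$, with their gaps and variances changed by constant factors and $C=O(\iota H)$. An oblivious corruption of total size $C'$ adds $O(C')$ to $C$.

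No randomness is needed, however. Take $\ell_{t,1}=\frac12+\frac14\sin(t/T^{1/4})$ and $\ell_{t,2}=\ell_{t,1}+T^{-1/2}$. The small-loss, variance and $1/\Delta$ bounds are of order $\sqrt T$, and the second-order path-length bound is of order $T^{1/4}$. Here $H=O(1)$, so Theorem 5 gives polylogarithmic regret.

## 4 Instance Optimality

We now identify the obstruction to low regret. Let $\nu=(\nu_1,\dots,\nu_K)$ be distributions on $[0,1]$ with means $\mu_i$, and let $n\le T$ be a horizon.

**Definition 6.** The pair $(\nu,n)$ is an *$r$-tie* if the set $A=\{i:\mu_i\le\min_j\mu_j+r/n\}$ contains at least two arms and
$$n\sum_{i\in A}\mathrm{Var}(\nu_i)\ge r^2.$$

Let $\mathcal H(\ell)$ consist of all pairs $(\nu,n)$ in which each $\nu_i$ is a mixture of $\hat\nu_{n,i},\dots,\hat\nu_{T,i}$. Different arms may contribute to $\Gamma$ at different times and at different loss levels. The next lemma aligns them into one tie.

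**Lemma 7.** *If $r\ge K$ and $\mathcal H(\ell)$ contains no $r$-tie, then $\Gamma(\ell)=O(\iota^3r)$.*

Say that $\nu'$ is *$r$-close* to $\nu$ at horizon $n$ if $\frac12\nu_i\le\nu_i'\le\frac32\nu_i$ and $|\mu_i'-\mu_i|\le3r/n$ for all $i$. A *rearrangement* of $\ell$ permutes each arm's losses separately.

**Lemma 8.** *There are universal constants $\alpha,C_0>0$ such that the following hold for every $r$-tie $(\nu,n)$ and every algorithm.*

*(a) If $r\ge96K$, the algorithm has pseudo-regret at least $\alpha r$ over $n$ rounds on some stochastic bandit that is $r$-close to $\nu$.*

*(b) If $r\ge C_0(K+\iota)$ and each $\nu_i$ is uniform on $n$ of the $T$ losses of arm $i$, then $\mathrm{Reg}(\ell')\ge\alpha r/10$ for some rearrangement $\ell'$ of $\ell$.*

### 4.1 Adapting to Every Order-insensitive Bound

Define
$$\mathrm{OPT}(\ell)=\inf_{\text{algorithms}}\ \max_{\text{rearrangements }\ell'\text{ of }\ell}\mathrm{Reg}(\ell').$$
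The algorithm in this infimum may depend on $\ell$, so it knows every loss value of every arm.

Let $\tau(\ell)$ be the supremum of those $r$ for which one can choose $n$, and then $n$ losses of each arm, so that their uniform distributions form an $r$-tie. Set $\tau(\ell)=0$ if there is no such $r$.

**Theorem 9.** *For every loss sequence, Duel-Hedge satisfies*
$$\mathrm{Reg}(\ell)=O\big(\iota^7(K+\tau(\ell))\big),\qquad\text{while}\qquad\tau(\ell)=O\big(\mathrm{OPT}(\ell)+K+\iota\big).$$
*Consequently $\mathrm{Reg}(\ell)=\tilde O(K+\mathrm{OPT}(\ell))$ and $K+\mathrm{OPT}(\ell)=\tilde\Theta(K+\tau(\ell))$.*

Call a function $B(\ell)$ *order-insensitive* if rearrangements do not change it. Any function of the arms' sums, moments, quantiles or numbers of nonzero losses is of this kind. If some algorithm guarantees $\mathrm{Reg}\le B$, then $\mathrm{OPT}\le B$. This yields a characterization that needs no continuity or monotonicity assumption.

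**Corollary 10.** *For an order-insensitive $B$, the following are equivalent.*

1. *Some algorithm guarantees $\mathrm{Reg}(\ell)=\tilde O(K+B(\ell))$ for all $\ell$.*
2. *$\tau(\ell)=\tilde O(K+B(\ell))$ for all $\ell$.*
3. *Duel-Hedge guarantees $\mathrm{Reg}(\ell)=\tilde O(K+B(\ell))$ for all $\ell$.*

Three features of Theorem 9 are necessary.

- *Regret is measured at all times.* At time $T$ alone, the competitor knows the best arm and has zero regret.
- *There is an additive $K$.* If one unknown arm always has loss $0$ and the others always have loss $1$, then $\mathrm{OPT}=0$. Finding that arm costs $\Omega(K)$.
- *Arms are permuted separately.* Couple the Bernoulli arms in the $\Omega(\sqrt{KT})$ lower bound of Auer et al. (2002) through one uniform variable per round. The law of the feedback is unchanged, but one arm is now best in every round (cf. Gerchinovitz and Lattimore, 2016). A competitor told the multiset of loss *vectors* would have zero regret, and no algorithm could match it.

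### 4.2 Adapting to Every Regular Stochastic Bound

Gap-dependent bounds are sensitive to order, since rearranging can create a tie. They are covered by a second optimality statement.

A function $B(\nu,n)$ is *achievable* if, for each $n$, some algorithm has pseudo-regret at most $B(\nu,n)$ on every stochastic bandit $\nu$. For $\omega\ge1$, it is *$\omega$-regular* if
$$B(\nu',n)\le\omega\sqrt{B(\nu,n)\,(B(\nu,n)+r)}\qquad\text{whenever $\nu'$ is $r$-close to $\nu$.}$$
Some such condition is needed, because always playing arm 1 gives zero regret whenever arm 1 is best.

The bounds $K+\sqrt{Kn\min_i\mu_i}$ and $K+\sqrt{n\sum_i\mathrm{Var}(\nu_i)}$ are $O(1)$-regular. So is the gap-dependent bound
$$B=K+\inf_{x>0}\Big\{x+\sum_i\frac{n\mathrm{Var}(\nu_i)}{x+n|\mu_i-\min_{j\ne i}\mu_j|}\Big\}.$$
For the last claim, note that passing to $\nu'$ multiplies each summand by at most $\frac32(1+6r/x)$, and take $x=\sqrt{B(B+r)}$.

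**Theorem 11.** *For every achievable $\omega$-regular $B$ and every loss sequence, Duel-Hedge satisfies*
$$\mathrm{Reg}(\ell)=O\Big(\iota^7\Big(K+\omega^2\sup_{(\nu,n)\in\mathcal H(\ell)}B(\nu,n)\Big)\Big).$$

Thus an adversarial sequence is no harder than the hardest stochastic bandit formed from its running empirical distributions.

## 5 Conclusions and Discussions

Up to logarithmic factors and an additive $K$, there is a best order-insensitive regret bound for adversarial bandits. One algorithm attains it, and also exploits order through (1).

Our results concern expected regret against oblivious adversaries. They do not claim optimality among all order-sensitive bounds. They also do not imply the bounds of Wei and Luo (2018) that require tuning to a statistic of the best arm. Open directions include 1) finding the smallest competitive ratio in Theorem 9; 2) competing with a benchmark that knows part of the order; 3) extending the results to semi-bandits and linear bandits.

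## Appendix A. Proof of Lemma 1

The case $i=j$ is trivial. Otherwise, let $x$ and $x'$ be the two loss vectors of the block. Put $\delta=x_i-x_j$ and $\delta'=x_i'-x_j'$.

The importance weight gives
$$\mathbb EZ=(x_i-x_j')-(x_j-x_i')=c_{s,i}-c_{s,j}.$$
Since $\pi\in[\frac14,\frac34]$, we have $Z^2\le64W$, and each of the four orders of play has probability in $[\frac18,\frac38]$.

The values of $W$ on the two orders without a switch sum to $\sigma_{ij}^2$. On the other two orders they sum to
$$(x_i-x_j')^2+(x_j-x_i')^2=\sigma_{ij}^2+2\delta\delta'.$$
Hence $\sigma_{ij}^2/8\le\mathbb EW\le\sigma_{ij}^2+\delta\delta'$.

The second arm played is $i$ with probability $\frac12-\frac\kappa2\delta$. So the expected loss equals $\frac12(c_{s,i}+c_{s,j})-\frac\kappa2\delta\delta'$, and the last claim follows. ∎

## Appendix B. Proofs of Lemmas 2, 3 and 4

We use the inequality $e^{x-x^2}\le1+x$, valid for $|x|\le\frac12$. Note that $|z_i|\le8/\gamma_\circ\le\frac12$.

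Budgets and scales never decrease, and $\gamma_e\le T\gamma_\circ$. So every scale lies in $[F_1,2TF_1]$ and takes at most $2\iota$ possible values.

**Proof of Lemma 2.** Only probes $0$ and $i$ make $z_i$ nonzero. When probe $e$ is run,
$$z_i^2\le64W/\gamma_e^2\le128\ln(1+W/\gamma_e^2).$$
For each probe these logarithms telescope to at most $\ln(1+T)\le\iota$. This proves the first claim. With $\hat L_{s,i}=\sum_{s'<s}\hat c_{s',i}$, it also gives
$$\hat L_{s,i}\le S_{s,i}\le\hat L_{s,i}+\tfrac\beta2D_{s,i}.\tag{6}$$

Consider the potential
$$\Phi=\max_{\lambda'}\Big\{\lambda'-\sum_iD_i\exp\Big(\beta-\frac{S_i-\lambda'}{D_i}\Big)\Big\}.$$
Its maximizer is the $\lambda$ in (2). Since $w_i\le1$, we have $\Phi\le\lambda\le S_i-\beta D_i$ for every arm. We track $\Phi$ through the updates.

*Step 2.* Evaluate the new objective at the old $\lambda$. Since $e^{-z_i-z_i^2}\le1-z_i$, the change in $\Phi$ is at least $\sum_iD_iw_iz_i=\langle w_s,\hat c_s\rangle$.

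*Step 3.* If some scales rise to $F$, evaluate at $\lambda-(\beta+\ln K)F$. Since $S_i\ge\lambda$, each raised arm contributes at most $F/K$ to the sum. The other summands decrease. So $\Phi$ drops by at most $(\beta+\ln K+1)F\le2\beta F$. The same calculation shows that initially $\Phi\ge-2\beta F_1$. Each value of $F$ is charged at most once, so these charges total at most
$$4\beta F_{m+1}\le8\beta R_{m+1}/\epsilon\le160\beta\iota^2R_{m+1},$$
where we used $\iota\ge2$.

*Step 4.* Before a doubling, $S_i-\lambda>3\beta D_i$. At the same $\lambda$, the new summand is therefore at most $2Te^{-\beta/2}$. There are at most $2\iota K$ doublings, so together they cost at most $1$.

Summing these changes gives
$$\sum_{s\le m}\langle w_s,\hat c_s\rangle\le S_{m+1,i}-\beta D_{m+1,i}+160\beta\iota^2R_{m+1}+1.$$
Now apply (6). ∎

**Proof of Lemma 3.** Fix an arm $i$, a sign, and a possible scale $D$. Let
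$$X_s=\pm\hat c_{s,i}\mathbf 1\{D_{s,i}\le D\}/D,$$
so that $|X_s|\le|z_{s,i}|$. Since $\mathbb E_se^{X_s-X_s^2}\le e^{\mathbb E_sX_s}$, the process $\exp\sum_s(X_s-\mathbb E_sX_s-X_s^2)$ is a supermartingale. By Ville's inequality, it stays below $e^{4\iota}$ except with probability $e^{-4\iota}$. A union bound over at most $4K\iota$ choices leaves failure probability at most $1/T$.

Assume that no failure occurs. Let $\bar L_{s,i}=\sum_{s'<s}\mathbb E_{s'}\hat c_{s',i}$. Taking $D=D_{s,i}$ gives
$$|\hat L_{s,i}-\bar L_{s,i}|\le260\iota D_{s,i}=\tfrac\beta2D_{s,i}.$$
With (6), this yields $|S_{s,i}-\bar L_{s,i}|\le\beta D_{s,i}$.

Since $w_{s,j}\le1$, every arm has $\bar L_{s,j}\ge\lambda_s$. If $D_{s,i}<T$, then $w_{s,i}\ge e^{-2\beta}$, so $\bar L_{s,i}\le\lambda_s+4\beta D_{s,i}$. By (3), the numbers $\bar L_{s,i}$ differ from $L_{2s-2,i}$ by a common shift. Hence $g_{s-1,i}\le4\beta D_{s,i}$. This inequality is trivial if $D_{s,i}\ge T$.

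It follows that
$$\Big|L_{2s-2,i}-\min_{j\ne i}L_{2s-2,j}\Big|\le\max\Big\{g_{s-1,i},\min_{j\ne i}g_{s-1,j}\Big\}\le4\beta\bar D_{s,i}.$$
Both kinds of gap change by at most $2$ within a block, and $\bar D_{s,i}$ is nondecreasing in $s$. This proves the lemma. ∎

**Proof of Lemma 4.** Because $q_s$ has mass $\epsilon$, the left side equals $\sum_{s\le m}\langle q_s,g_s-g_{s-1}\rangle$.

We first prove a summation bound. On an interval of blocks, let $\theta_s\in[0,\theta]$ be nondecreasing, and let $v_s$ be uniform on a shrinking nonempty set. Suppose that $g_{s-1,i},g_{s,i}\le b$ whenever $v_{s,i}>0$. Then
$$\Big|\sum_s\theta_s\langle v_s,g_s-g_{s-1}\rangle\Big|\le\theta b\iota.\tag{7}$$
Indeed, the weight $\theta_sv_{s,i}$ is nondecreasing until arm $i$ leaves the set. By summation by parts, the arm contributes at most $b$ times its largest weight in absolute value. For the arm that leaves $k$-th from last, this weight is at most $\theta/k$. Finally, $\sum_{k\le K}1/k\le\iota$.

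For fixed $D$, the set $U_D$ only shrinks, and its arms have gaps at most $\min\{5\beta D,T\}$. We apply (7) to the terms of (4), with budgets evaluated after block $m$.

- *First term.* Split time according to the value of $D_0$. The total is at most $\sum_{D\le D_{m+1,0}}5\epsilon\beta\iota D\le\frac\beta4D_{m+1,0}$.
- *Term of arm $i$.* There are at most $4\iota$ intervals on which $(D_i,D_0)$ is constant. Each contributes at most $10\beta\iota\gamma_i$.
- *Third term.* Each level $D$ is present during one interval. The total is at most $\frac12\gamma_0\iota\sum_D\min\{5\beta,T/D\}\le6\beta\iota^2\gamma_0$.
- *Last term.* There are at most $2\iota$ values of $D_0$, for a total of at most $5\beta\iota^2\gamma_0$.

Adding these bounds proves the lemma. ∎

## Appendix C. Proof of Theorem 5

Since $\mathrm{Reg}_{2m+1}\le\mathrm{Reg}_{2m}+1$, it suffices to bound $\mathbb E\,\mathrm{Reg}_{2m}$. If block $s$ runs probe $e$ on the pair $(i,j)$, consider $\sigma_{ij}^2/\gamma_e$ and $W/\gamma_e$. Take both to be zero if no probe is run. Let $N_s$ and $V_s$ be their respective conditional expectations.

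By Lemma 1, the conditional expected loss of block $s$ is at most
$$(1-\epsilon)\langle w_s,c_s\rangle+\langle q_s,c_s\rangle+\tfrac{\gamma_\circ}4(N_s-V_s).$$
Apply (3) and Lemma 2 with the best arm at time $2m$, and then apply Lemma 4. The failure event of Lemma 3 costs at most $1$ in expectation. The terms involving scales have nonpositive sum, because $(1-\epsilon)\frac\beta2D_i\ge\frac\beta4D_0$. Thus
$$\mathbb E\,\mathrm{Reg}_{2m}\le200\beta\iota^2\,\mathbb ER_{m+1}+2+\tfrac{\gamma_\circ}4\,\mathbb E\sum_{s\le m}(N_s-V_s).$$

A probe increases its budget by an amount between $W/(3\gamma_e)$ and $W/(2\gamma_e)$. Therefore
$$2\,\mathbb E_s[R_{s+1}-R_s]\le V_s\le3\,\mathbb E_s[R_{s+1}-R_s].\tag{8}$$
Since $\gamma_\circ/2=200\beta\iota^2$, the left inequality cancels $\mathbb ER_{m+1}$:
$$\mathbb E\,\mathrm{Reg}_{2m}\le\tfrac12(K+1)\gamma_\circ^2+2+\tfrac{\gamma_\circ}4\,\mathbb E\sum_{s\le m}N_s.\tag{9}$$

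Fix $r\ge1$ and split the blocks into two kinds.

*Blocks with $R_s<r$.* Lemma 1 and (8) give $N_s\le8V_s\le24\,\mathbb E_s[R_{s+1}-R_s]$. Since $R_1\ge1$ and $R$ grows by at most $1$ per block, these blocks contribute at most $24r$ in expectation.

*Blocks with $R_s\ge r$.* The sampling probabilities give
$$N_s=\sum_i\frac1{D_i}\,\mathbb E_{j\sim u_{D_i}}\sigma_{ij}^2+\sum_{D>D_0}\frac1D\,\mathbb E_{i\sim u_D,\,j\sim u_{D_0}}\sigma_{ij}^2.$$
A term with denominator $D$ involves only arms of $U_D$. So it contains $d_{s,k}^2$ only if $D\ge\bar D_k$. At each such level, the coefficient of $d_{s,k}^2$ has three parts:

- at most $1/D$ from arm $k$'s own probe;
- at most $|\{i:D_i=D\}|/(D|U_D|)\le1/D$ from serving as an opponent;
- at most $2/D$ from probe $0$.

Summing over levels gives $N_s\le8\sum_kd_{s,k}^2/\bar D_{s,k}$. We have $\bar D_{s,k}\ge R_s\ge r$. So on the event of Lemma 3, $r+G_{2s,k}\le6\beta\bar D_{s,k}$. On the failure event, $\sum_sN_s\le T$.

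Combining the two kinds of blocks,
$$\mathbb E\sum_{s\le m}N_s\le24r+1+48\beta\sum_{s,k}\frac{d_{s,k}^2}{r+G_{2s,k}}.$$
Choose the minimizer $r$ in (1) and substitute into (9). Since $\beta=O(\iota)$ and $\gamma_\circ=O(\iota^3)$, the theorem follows. ∎

## Appendix D. Proof of Lemma 7

Let $t_i$ maximize $Q_{t,i}/(r+G_{t,i})$, and call the maximum $\rho_i$. By (5) and $P_{t,i}\le4Q_{t,i}$, it suffices to prove $\sum_i\rho_i=O(\iota^2r)$. Set
$$n_i=\frac{r\,t_i}{2(r+G_{t_i,i})}\le t_i,\qquad\text{so that}\qquad\rho_i=\frac{2n_i}r\,\mathrm{Var}(\hat\nu_{t_i,i}).$$
Arms with $n_i<1$ contribute at most $K$ in total.

**Grouping by horizon.** Split the other arms into at most $2\iota$ groups according to the power of two $n$ with $n\le n_i<2n$. Fix one group, and put $\Delta=r/n$.

For $i$ in the group, let $a_i=\min_j\mu_{t_i,j}$, and let $i'$ be the best arm other than $i$ at time $t_i$. Since $G_{t_i,i}/t_i\le\Delta/2$,
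$$\mu_{t_i,i},\ \mu_{t_i,i'}\in[a_i,\ a_i+\Delta/2].$$

**Grouping by level.** Let $k$ maximize $a_k$ within the group. Assign to arm $i$ the smallest $h\in\{\Delta/2,\Delta,2\Delta,\dots\}$ with $a_k-a_i\le2h$. This splits the group into at most $2\iota$ classes.

Fix a class $I$ with parameter $h$, and let $a=a_k-h$. For $i\in I$, either $h=\Delta/2$ or $a_i<a$. In both cases
$$\mu_{t_i,i},\ \mu_{t_i,i'}\in[a-h,\ a+\Delta].$$
Moreover, every arm $j$ has $\mu_{t_k,j}\ge a+h$.

**Building a tie.** For $i\in I$, take $\nu_i=\hat\nu_{t_i,i}$ if its mean is at least $a$. Otherwise, mix it with $\hat\nu_{t_k,i}$ so that the mean equals $a$. The weight on $\hat\nu_{t_k,i}$ is at most $\frac12$. In either case $\mu_i\in[a,a+\Delta]$, and concavity of the variance gives $\mathrm{Var}(\nu_i)\ge\frac12\mathrm{Var}(\hat\nu_{t_i,i})$.

If $I=\{i\}$ is a singleton, construct $\nu_{i'}$ in the same way from $\hat\nu_{t_i,i'}$ and $\hat\nu_{t_k,i'}$. Give every remaining arm $j$ the distribution $\hat\nu_{t_k,j}$.

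All prefixes used have length at least $n$, so $(\nu,n)\in\mathcal H(\ell)$. All means are at least $a$. So the set $A$ of Definition 6 contains $I$ and has at least two arms. Since $(\nu,n)$ is not an $r$-tie,
$$\sum_{i\in I}\rho_i\le\frac{8n}r\sum_{i\in I}\mathrm{Var}(\nu_i)<8r.$$
There are at most $4\iota^2$ classes in total, which completes the proof. ∎

## Appendix E. Proof of Lemma 8

Set $\alpha=1/5000$, $\Delta=r/n$, $a=\min_i\mu_i$ and $v_i=n\mathrm{Var}(\nu_i)$. Call arm $i$ *flexible* if $v_i\ge24r$.

Remove from $A$ an arm with the smallest $v_i$, and let $I$ be the set of remaining flexible arms of $A$. Since $r\ge96K$,
$$\sum_{i\in I}v_i\ge r^2/2-24rK\ge r^2/4.\tag{10}$$
In particular $I$ is nonempty. As $v_i\le n/4$, this forces $n\ge96r$.

We define several random environments through target means. In environment $0$, arms in $I$ have target $a+3\Delta$, and every other arm $j$ has target $\mu_j$. Environment $i\in I$ differs only in that arm $i$ has target $a-2\Delta$. Each target is within $3\Delta$ of the arm's original mean.

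To realize a target, draw an exchangeable pair $(X,X')$. Output $X$ with probability $\frac12+\theta(X-X')$, and output $X'$ otherwise. The output has mean
$$\mathbb EX+\theta\,\mathbb E(X-X')^2.\tag{11}$$

**Construction for (a).** Let $m=n$. In each round and for each arm $j$, draw $X$ and $X'$ independently from $\nu_j$. Then $\mathbb E(X-X')^2=2v_j/n$.

Arms in $I$ reach their targets with $|\theta|\le\frac14$, and the others use $\theta=0$. The output has density $1+2\theta(x-\mu_j)$ with respect to $\nu_j$. So each environment is a stochastic bandit that is $r$-close to $\nu$. Call every round *good*.

**Construction for (b).** Let $m=\lfloor n/4\rfloor\ge n/5$. Each arm starts with the pool of $n$ losses that defines $\nu_j$. In each of the first $m$ rounds, draw $X$ and $X'$ uniformly without replacement and remove both from the pool. Place all losses that were not output after round $m$. This produces a rearrangement of $\ell$, independently of the learner.

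Before each of these rounds, arm $j$'s pool is a uniform subset of some size $N\ge n/2$. Put $\eta_j=3\sqrt{v_j\iota}+3\iota$. Call the round *good* if every pool satisfies
$$\Big|\sum_{x\in\text{pool}}(x-\mu_j)\Big|\le\eta_j,\qquad\Big|\sum_{x\in\text{pool}}(x-\mu_j)^2-\frac{Nv_j}n\Big|\le\eta_j.$$
In both sums, a single summand has variance at most $v_j/n$. Bernstein's inequality remains valid without replacement, because the expectation of a convex function of the sum is at most its value with replacement (Hoeffding, 1963, Theorem 4). Each condition thus fails with probability at most $2e^{-4\iota}$. The expected number of bad rounds is at most $1$.

Take $C_0$ large enough that flexible arms have $\eta_j\le v_j/16$ and the other arms have $\eta_j\le\alpha r/4$. In a good round, conditionally on the past, $|\mathbb EX-\mu_j|\le2\eta_j/n$. For a flexible arm we also have
$$\mathbb E(X-X')^2\ge\frac2N\Big(\frac{Nv_j}n-2\eta_j\Big)\ge\frac{v_j}n.$$
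By (11), a flexible arm can therefore meet its target exactly with $|\theta|\le(3r+2\eta_j)/v_j\le\frac14$. Use this $\theta$ in good rounds. Use $\theta=0$ for the other arms and in bad rounds.

**Common analysis.** In both constructions, a good round has the following properties:

- flexible arms have their target means;
- every other arm has mean within $\alpha\Delta/2$ of its target;
- every $i\in I$ has $\mathbb E(X-X')^2\ge v_i/n$.

Reveal all pairs $(X,X')$ to the learner after each round. Their law is the same in every environment, and $\theta$ is determined by the earlier pairs. Let $T_i$ count the plays of arm $i$ in the first $m$ rounds, and let $T_I=\sum_{i\in I}T_i$. Superscripts indicate the environment.

*Case 1: $\mathbb E^0T_I>\alpha m$.* Compare with the arm outside $I$ that has the smallest original mean. That mean is at most $a+\Delta$, because $A\setminus I$ is nonempty. A good round contributes at least $2\Delta\mathbf 1\{i_t\in I\}-\alpha\Delta$ to the conditional regret. Over $m$ rounds, these expressions sum to at least $\alpha\Delta m$ in expectation.

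*Case 2: $\mathbb E^0T_I\le\alpha m$.* By (10), some $i\in I$ has $\mathbb E^0T_i/v_i\le4\alpha m/r^2$. The conditional laws of the observations in environments $0$ and $i$ differ only when arm $i$ is played in a good round.

Bernoulli laws with parameters $p,p'\in[\frac14,\frac34]$ have divergence at most $\frac{16}3(p-p')^2$. By (11), each such play adds divergence at most
$$\frac{16}3\cdot\frac{(5\Delta)^2}{\mathbb E(X-X')^2}\le\frac{134\,r^2}{nv_i}.$$
By the chain rule, the total divergence is at most $536\alpha\le\frac18$. Markov's and Pinsker's inequalities give
$$\mathbb P^i(T_i\ge m/2)\le2\alpha+\tfrac14\le\tfrac12.$$
In environment $i$, a good round contributes at least $\Delta\mathbf 1\{i_t\ne i\}$ to the conditional regret. These expressions sum to at least $\Delta m/4$ in expectation.

For (a), both cases give pseudo-regret at least $\alpha r$. For (b), a bad round falls short of the stated expression by at most $2$. The expected regret is therefore at least $\alpha r/5-2\ge\alpha r/10$, for large enough $C_0$. Some realization of the random rearrangement attains this value. ∎

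## Appendix F. Proofs of Theorems 9 and 11

**Proof of Theorem 9.** Lemma 8(b) gives $\tau\le\max\{C_0(K+\iota),\,10\,\mathrm{OPT}/\alpha\}$, which is the second claim.

For the first claim, we show that an $r$-tie $(\nu,n)\in\mathcal H(\ell)$ with $r\ge50K$ forces $\tau\ge r/2$. Since $r^2\le nK/4$, we have $n\ge2$. So $n'=\lfloor n/2\rfloor\ge n/3$.

Each $\nu_i$ gives weight at most $1/n$ to each round. Hence the polytope of vectors $x\in[0,1]^T$ satisfying
$$\sum_tx_t=n',\qquad\sum_tx_t\ell_{t,i}=n'\mu_i,\qquad\sum_tx_t(\ell_{t,i}-\mu_i)^2=n'\mathrm{Var}(\nu_i)$$
is nonempty. A vertex has at most three fractional coordinates. Round them while preserving the first equation.

This selects $n'$ losses of arm $i$. Their sum is within $3$ of $n'\mu_i$. Their sum of squared deviations from their own mean is at least $n'\mathrm{Var}(\nu_i)-12$, since rounding loses at most $3$ and recentering loses at most $9/n'$.

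After this selection, every arm of $A$ has a sum within $r/2+6$ of the smallest sum. The squared deviations of these arms total at least $r^2/3-12K\ge(r/2+6)^2$. The selected losses therefore form an $(r/2+6)$-tie, as required.

It follows that $\mathcal H(\ell)$ has no $r$-tie for $r=\max\{50K,3\tau\}$. Lemma 7 and Theorem 5 now give $\mathrm{Reg}(\ell)=O(\iota^7(K+\tau))$. Since $\tau$ is order-insensitive, the same bound holds for $\mathrm{OPT}(\ell)$. ∎

**Proof of Theorem 11.** Let $(\nu,n)\in\mathcal H(\ell)$ be an $r$-tie with $r\ge96K$, and write $b=B(\nu,n)$. Lemma 8(a) and regularity give $\alpha r\le\omega\sqrt{b(b+r)}$. Hence $r\le2\omega^2b/\alpha^2$.

So $\mathcal H(\ell)$ contains no $r$-tie for
$$r=96K+\frac{2\omega^2}{\alpha^2}\sup_{\mathcal H(\ell)}B.$$
Lemma 7 and Theorem 5 complete the proof. ∎
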